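\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
\newcommand{\nn}[1]{\|#1\|_N}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf The Sample Size Threshold for High-Dimensional\\ Convex Regression Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex regression~(CR) fits a convex function of $n$ variables to $N$ noisy observations by solving a quadratic program~(QP). Solvers now reach large $n$, while the theory of the resulting least squares~(LS) estimator keeps $n$ fixed. We determine what the QP computes when $n$ grows. For every log-concave covariate distribution and every convex regression function, the LS estimator asymptotically returns the noisy data as long as $N^{4/n}/n\to0$. For Gaussian covariates and for uniform covariates on a hypercube, it is consistent exactly when $N^{4/n}/n\to\infty$. It therefore needs about $n^{n/4}$ observations, even for a linear function. For Gaussian covariates we find the exact limit of the solution throughout the transition, with and without Tikhonov regularization, and we show that no choice of the regularization parameter lowers the threshold.
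\end{abstract}

\section{Introduction}
\emph{Convex regression}~(CR) asks for a convex function that explains a finite sample. One observes pairs $(x_\ell,\bar y_\ell)\in\R^n\times\R$ with
\begin{equation}
\bar y_\ell=f_0(x_\ell)+\eps_\ell,\quad \ell=1,\ldots,N,
\end{equation}
where $f_0$ is an unknown convex function and $\eps_\ell$ is noise. Cost functions in economics and value functions in control are typical examples. The standard fit solves the quadratic program~(QP)
\begin{align}
\label{qp}
\min_{y_\ell\in\R,\ \xi_\ell\in\R^n}\ &\frac1N\sum_{\ell=1}^N\big(|y_\ell-\bar y_\ell|^2+\gamma|\xi_\ell|^2\big)\\
\text{s.t.}\quad &y_j\ge y_\ell+\xi_\ell^\T(x_j-x_\ell),\quad \ell\ne j.\nonumber
\end{align}
For $\gamma=0$ the optimal $y$ is the least squares~(LS) estimator $y^*$. Aybat and Wang~\cite{AW14,AW16} used the Tikhonov term, $\gamma>0$, to smooth the dual, and their parallel method solved instances with $n=80$. Later methods reach $N=10^5$~\cite{CM20}; see also \cite{MCIS19,LST20,SB26}.

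Solving \eqref{qp} is worthwhile only if the solution is closer to $f_0$ than the data are. For fixed $n$ this is eventually the case. Consistency is proved in \cite{SS11,LG12}, and rates in \cite{HW16,KGGS24,RB26}. For $n\ge5$, Kur et al.~\cite{KGGS24} obtain, up to logarithms, the worst-case squared error $N^{-2/n}$ and the bound $N^{-4/n}$ at affine functions on polytopes. Risk bounds for $\gamma>0$ are given in \cite{SB26}. The constants in these results depend on $n$, so they do not tell us how large $N$ has to be. At the other extreme, random points stay in convex position until $N$ is exponential in $n$~\cite{BF88}, and then $y^*=\bar y$. The high-dimensional results of \cite{XCL16} concern a different procedure, which exploits sparsity. To our knowledge, the behavior of \eqref{qp} between the two extremes was not known.

In this paper we show that the transition occurs far beyond exponential sample sizes, and we describe it. It is governed by
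\begin{equation}
\delta_N:=\tfrac12\sqrt n\,N^{-2/n},
\end{equation}
which equals one at $N=(n/4)^{n/4}$.
\begin{enumerate}
\item For every log-concave covariate distribution, $y^*$ is within $\cO(1/\delta_N)$ of the noisy data, and its squared error is at least of order $\min\{1,\delta_N^2\}$ (Theorem~\ref{thm:below}).
\item For the Gaussian distribution and the hypercube, $y^*$ is consistent as soon as $\delta_N\to0$ (Theorem~\ref{thm:above}).
\item For Gaussian covariates and $\delta_N\to\delta\in(0,\infty)$, the solution of \eqref{qp} has an exact limit. For $\gamma>0$ it solves a QP in a fixed number of covariates (Theorem~\ref{thm:tik}). For $\gamma=0$ the error is the noise clipped to a band, which is found from a univariate problem (Theorem~\ref{thm:ls}).
\item For Gaussian covariates, even the best value of $\gamma$ in hindsight cannot recover a linear function unless $\delta_N\to0$ (Theorem~\ref{thm:nogamma}).
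\end{enumerate}

The threshold is a property of the QP, since the estimation problem itself can be much easier. If $x$ is Gaussian, $\E|\nabla f_0(x)|^2\le1$, and the noise has variance $\sigma^2$, then the Hermite expansion shows that polynomial regression of degree $D$ has squared error at most $1/(D+1)+\sigma^2\binom{n+D}{D}/N$. Polynomially many observations then give any fixed accuracy.

The cause is that $|x|^2$ is nearly constant in high dimension. The QP can thus acquire curvature almost free of charge and use it to fit noise. Perturbing a paraboloid is a classical device from entropy lower bounds~\cite{Br76}, and our dual certificates are mean-preserving spreads in the sense of~\cite{St65}. We show that, as $n\to\infty$, constructions of these two kinds can be made to match exactly. After proving the results, we apply them to the problem sizes of~\cite{AW14}.

\section{Methodology}
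Assume that the $x_\ell$ are i.i.d.\ with law $\mu$, and that $f_0:\R^n\to\R$ is convex and lies in $L^2(\mu)$. The $\eps_\ell$ are i.i.d.\ and independent of the covariates, with mean zero, variance $\sigma^2>0$, and $|\eps_\ell|\le B$. Their law does not depend on $n$. Limits are taken as $n\to\infty$ with $N=N(n)$.

We write $|\cdot|$ for the Euclidean norm, $x^{(i)}$ for coordinates, and
\[
\ip{a}{b}:=\tfrac1N\textstyle\sum_\ell a_\ell^\T b_\ell,\qquad \nn{a}^2:=\ip aa .
\]
For random vectors, $\norm a^2:=\E\nn a^2$. Let $f:=(f_0(x_\ell))_\ell$. The \emph{risk} of the LS estimator is $\norm{y^*-f}^2$.

Let $\cF$ be the feasible cone of \eqref{qp}, and $\cK$ its projection on the $y$ variables. The cone $\cK$ consists of the values of convex functions at the covariates, and is unchanged by an invertible affine map of the covariates. If $\lambda_j\ge0$, then
\begin{equation}
\label{jensen}
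\textstyle\sum_j\lambda_j(1,x_j)=(1,x_\ell)\ \Rightarrow\ y_\ell\le\sum_j\lambda_jy_j
\end{equation}
for all $y\in\cK$. A solution $(y,\xi)=(y(\gamma),\xi(\gamma))$ of \eqref{qp} satisfies
\begin{equation}
\label{kkt}
\ip{\bar y-y}{y'}\le\gamma\ip{\xi}{\xi'},\quad\forall (y',\xi')\in\cF,
\end{equation}
with equality at $(y',\xi')=(y,\xi)$. Let $p$ be the projection of $\eps$ onto $\cK$, that is, the LS fit to pure noise. If $f_0$ is affine, then $y^*=f+p$. The general case is reduced to $p$ as follows.

\begin{lem}
\label{lem:noise}
We have $\norm p\le\sigma$, $\E p_1=0$, $\norm{y^*-f}\ge\norm p$, and
\begin{equation}
\label{shift}
\norm{y^*-f-p}^2\le\E[p_1f_0(x_1)].
\end{equation}
\end{lem}
\proof
The projection satisfies $\ip{\eps-p}{p}=0$ and $\ip{\eps-p}{y}\le0$ for $y\in\cK$. Constant vectors lie in $\cK$ and the indices are exchangeable, so the first two claims follow. Taking $y'=p$ in \eqref{kkt} gives $\nn p^2=\ip\eps p\le\ip{y^*-f}{p}$, which proves the third.

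Let $d=f+p-y^*$. Since $f+p\in\cK$, we have $\ip{\bar y-y^*}{d}\le0$, where $\bar y-y^*=d+\eps-p$. Hence $\nn d^2\le\ip{p-\eps}{d}\le\ip{p-\eps}{f}$. Taking expectations gives \eqref{shift}.
\endproof

\subsection{Interpolation Below the Threshold}
In this subsection and the next, $c$ and $C$ are positive constants that depend only on the law of the noise. We use two theorems of Klartag and Lehec. There is a universal constant $C_1$ such that every log-concave law on $\R^n$ with mean zero and identity covariance has density at most $C_1^n$~\cite{KL24} and satisfies $\E(|x|^2-n)^2\le C_1n$~\cite{KL25}. Both facts are elementary for the Gaussian distribution and the hypercube.

\begin{thm}
\label{thm:below}
If $\mu$ has a log-concave density, then for all $n$, $N$ and $f_0$,
\[
\norm{y^*-\bar y}^2\le C\delta_N^{-2},\quad \norm{y^*-f}^2\ge c\min\{1,\delta_N^2\}.
\]
\end{thm}
\proof
By affine invariance, assume that $\mu$ has mean zero and identity covariance. A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. Hence, for a universal $c_0>0$ and $r=c_0\sqrt nN^{-1/n}$, every such ball has $\mu$-measure at most $e^{-n}/N$. Call $\ell$ \emph{isolated} if $|x_j-x_\ell|\ge r$ for all $j\ne\ell$. This has probability at least $1-e^{-n}$.

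Put $\tilde\eps_\ell=\eps_\ell$ if $\ell$ is isolated, and $\tilde\eps_\ell=-B$ otherwise. Define
\begin{equation}
\label{test}
y'_\ell=\frac{2B}{r^2}\big(|x_\ell|^2-n\big)+\tilde\eps_\ell,\qquad \xi'_\ell=\frac{4B}{r^2}x_\ell .
\end{equation}
The slack of constraint $(\ell,j)$ is $2B|x_j-x_\ell|^2/r^2+\tilde\eps_j-\tilde\eps_\ell$, which is nonnegative in both cases. Thus $(y',\xi')\in\cF$. Since $r^2=2c_0^2\sqrt n\,\delta_N$ and $e^{-n}\le\delta_N^{-2}$, we get $\norm{y'-\eps}^2\le C\delta_N^{-2}$. The first bound follows because $f+y'\in\cK$.

Moreover, $\sigma^2/2\le\E\ip{\eps}{y'}\le\E\ip{p}{y'}\le\norm p\norm{y'}$, and $\norm{y'}^2\le C(1+\delta_N^{-2})$. Lemma~\ref{lem:noise} now gives the second bound.
\endproof

For the uniform law on a ball, $\E(|x|^2-n)^2\le4$. The same proof then gives $\norm{y^*-\bar y}\to0$ whenever $N^{2/n}/n\to0$. So the converse of Theorem~\ref{thm:below} cannot hold for every log-concave law.

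\subsection{Consistency Above the Threshold}
Let $\mu$ be $\cN(0,I_n)$, in which case we put $\psi(t)=1$, or uniform on $[-1,1]^n$, in which case we put $\psi(t)=1-t^2$. To bound $p$, we move the positive noise onto the negative noise without changing barycenters. Given $h\in(0,\frac14]$, $x\sim\mu$, and an independent $V$ that is uniform on $[-1,1]^n$, let $x'$ have coordinates
\begin{equation}
\label{spread}
x^{(i)}+h\,\psi(x^{(i)})\,V^{(i)}.
\end{equation}
Let $q(x,\cdot)$ be the density of $x'$ given $x$, and $Q$ the density of $x'$, both with respect to $\mu$.

\begin{lem}
\label{lem:kernel}
There are a universal $C_0\ge1$ and a set $\cT$ with $\mu(\cT)\ge1-e^{-n}$ such that $q(x,\cdot)\le(C_0/h)^n$ for $x\in\cT$, and $\int Q^2d\mu\le(1+C_0h^4)^n$.
\end{lem}
\proof
The density $Q$ is a product of $n$ copies of a univariate density $Q_1$. Let $s$ and $s'$ be independent and uniform on $[-h,h]$.

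In the Gaussian case, $Q_1(t)=\E e^{st-s^2/2}$ has second moment $\E e^{ss'}\le1+h^4$. On $\cT=\{|x|\le3\sqrt n\}$ we have $|x'|\le4\sqrt n$, so $q\le(2h)^{-n}(2\pi)^{n/2}e^{8n}$.

For the hypercube, $t\mapsto t+s(1-t^2)$ is a diffeomorphism of $[-1,1]$. If $t_s$ is the preimage of $t$, then $|t_s-t|\le|s|$, and
\[
Q_1(t)=\E(1-2st_s)^{-1}=\E[1+2st+\cO(s^2)]=1+\cO(h^2)
\]
uniformly in $t$. As $Q_1$ has mean one, its second moment is $1+\cO(h^4)$. Also $q\le h^{-n}\prod_i\psi(x^{(i)})^{-1}$. Since $\E\psi(x^{(1)})^{-1/2}<2$, Markov's inequality bounds the product by $(2e)^{2n}$ outside a set of measure $e^{-n}$.
\endproof

\begin{thm}
\label{thm:above}
For both laws and all $n$, $N$ and $f_0$, with $\eta:=\delta_N^2+e^{-n}$,
\[
\norm p^2\le C\eta,\quad \norm{y^*-f}^2\le C\big(\eta+\sqrt{\eta\Var f_0(x_1)}\big).
\]
\end{thm}
\proof
By Lemma~\ref{lem:noise}, it suffices to bound $\norm p$. Put $h=C_0e^3N^{-1/n}$, so that $nh^4$ is a constant multiple of $\delta_N^2$. Since $\norm p\le\sigma$, we may assume $nh^4\le4^{-4}$. Then $N\ge2$, $q(x,\cdot)\le Ne^{-3n}$ for $x\in\cT$, and $\int(Q-1)^2d\mu\le C\eta$.

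Write $\eps_\ell=\eps_\ell^+-\eps_\ell^-$ and $\beta=\E\eps_1^+=\E\eps_1^-$. Put $w_{\ell\ell}=0$ and
\[
w_{\ell j}=\frac{\one\{x_\ell\in\cT\}\,q(x_\ell,x_j)\,\eps_j^-}{\beta(N-1)},\quad j\ne\ell .
\]
When $w_{\ell j}>0$, let $V_{\ell j}$ be the value of $V$ for which \eqref{spread} maps $x_\ell$ to $x_j$. Let $v_{\ell j}=(1,\sqrt3V_{\ell j})$, so that $|v_{\ell j}|^2\le4n$. Given $x_\ell\in\cT$, the matrix $G_\ell=\sum_jw_{\ell j}v_{\ell j}v_{\ell j}^\T$ is a sum of independent terms, has mean $I$, and satisfies $\E\|G_\ell-I\|_F^2\le Cn^2e^{-3n}$.

Call $\ell$ \emph{good} if $x_\ell\in\cT$ and $\|G_\ell-I\|_F\le e^{-n/2}/(4\sqrt n)$, and \emph{bad} otherwise. Since $\sum_jw_{\ell j}$ is an entry of $G_\ell$, Chebyshev's inequality gives
\begin{equation}
\label{bad}
\E\big[\one\{\ell\text{ bad}\}\big(1+\textstyle\sum_jw_{\ell j}\big)\big]\le Ce^{-n}.
\end{equation}
For good $\ell$, put $\lambda_{\ell j}=w_{\ell j}v_{\ell j}^\T G_\ell^{-1}\mathbf e$, where $\mathbf e=(1,0,\ldots,0)$. Then $|\lambda_{\ell j}-w_{\ell j}|\le e^{-n/2}w_{\ell j}$ and $\sum_j\lambda_{\ell j}v_{\ell j}=\mathbf e$, so \eqref{jensen} applies. Consequently, the vector
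\[
z_j=\eps_j^+\one\{j\text{ good}\}-\textstyle\sum_{\ell\text{ good}}\eps_\ell^+\lambda_{\ell j}
\]
satisfies $\ip zy\le0$ on $\cK$. Hence $\nn p^2\le\ip{\eps-z}{p}$, and $\norm p\le\norm{\eps-z}$.

Let $S_j=\sum_\ell\eps_\ell^+w_{\ell j}$, and let $S_j'$ be the same sum over bad $\ell$. Then
\[
|\eps_j-z_j|\le B\one\{j\text{ bad}\}+|S_j-\eps_j^-|+S_j'+e^{-n/2}S_j .
\]
Given $(x_j,\eps_j)$, the sum $S_j$ has variance at most $Ce^{-3n}Q(x_j)$ and mean $\eps_j^-Q_\cT(x_j)$, where $Q_\cT=\int_\cT q(x,\cdot)\,d\mu(x)$. We use the inequality
\[
s'^2\le2As'+4(s-a)^2,\quad 0\le s'\le s,\ \ 0\le a\le A,
\]
which follows by considering $s\le2A$ and $s>2A$. Applied to $Q-Q_\cT\le Q$ with $a=A=1$, it gives $\int(Q-Q_\cT)^2d\mu\le C\eta$. Therefore $\E(S_j-\eps_j^-)^2\le C\eta$. By \eqref{bad} and exchangeability, $\E S_j'\le Ce^{-n}$. Applied to $S_j'\le S_j$ with $a=\eps_j^-$ and $A=B$, the inequality then gives $\E S_j'^2\le C\eta$. Thus $\norm{\eps-z}^2\le C\eta$.
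\endproof

For these two laws, and any sequence of convex $f_0$ with bounded variance, the risk tends to zero \emph{if and only if} $N^{4/n}/n\to\infty$. It tends to $\sigma^2$ if $N^{4/n}/n\to0$. For affine $f_0$ and $N\le e^{n^2/4}$, it is of exact order $\min\{1,nN^{-4/n}\}$, with constants free of the dimension.

\subsection{Limit of the Tikhonov Regularized Problem}
From now on $\mu=\cN(0,I_n)$. Constants may depend on any object that is held fixed as $n\to\infty$. Fix $k\ge0$, put $m=n-k$, and write $x=(U,\rho\vt)$, where $U\in\R^k$, $\rho>0$, and $\vt$ is a unit vector in $\R^m$. These three are independent. In this subsection $f_0(x)=F(U)$ for a fixed $F$. By rotation invariance, this includes linear functions of any fixed norm.

By Stirling's formula and Scheff\'e's lemma, $\rho-\sqrt m$ converges to $\cN(0,\frac12)$ in total variation. Its fourth moments are bounded. Let $Z$ be the increasing function of $\rho$ whose law is exactly $\cN(0,\frac12)$. Then $\rho=\sqrt m+Z+o(1)$, uniformly for bounded $Z$. Put
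\[
W=(U,Z),\quad \omega=(W,\eps_1),\quad \bar Y=F(U)+\eps_1 .
\]
The law of $\omega$ does not depend on $n$. Observation $\ell$ provides a copy $(\omega_\ell,\vt_\ell)$ of $(\omega,\vt)$.

The limit problem has as variables square-integrable functions $Y(\omega)\in\R$ and $\Xi(\omega)=(\Xi_u,\Xi_z)\in\R^k\times\R$:
\begin{align}
\label{limit}
\min\ &J(Y,\Xi):=\E\big[|Y-\bar Y|^2+\gamma|\Xi|^2\big]\\
\text{s.t.}\ &Y'\ge Y+\Xi^\T(W'-W)-\delta\,\Xi_z,\quad \Xi_z\ge0.\nonumber
\end{align}
Here primes denote evaluation at an independent copy $\omega'$, and the constraints hold almost surely. This is \eqref{qp} in $k+1$ covariates, with every constraint relaxed by $\delta$ times the radial slope. Its feasible set $\cF_\delta$ is a closed convex cone, so for $\gamma>0$ there is a unique minimizer $(Y^*,\Xi^*)$.

The relaxation comes from the geometry of spherical caps. For $0<M\le N/2$, define $t(M)$ by $\PP(\vt^{(1)}\ge t(M))=M/N$, and put $\kappa(M)=\E[\vt^{(1)}\mid\vt^{(1)}\ge t(M)]$. Both functions are continuous and decreasing.

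\begin{lem}
\label{lem:cap}
If $\liminf\delta_N>0$, then $\log N=\cO(n\log n)$ and $1-t(M)^2=(1+o(1))(M/N)^{2/n}$. If $\delta_N\to\delta\in(0,\infty)$, then $\sqrt m(1-t(M))$ and $\sqrt m(1-\kappa(M))$ both equal $\delta M^{2/n}+o(1)$. The errors are uniform over $|\log M|\le Cn$.
\end{lem}
\proof
The bound on $\log N$ is immediate. The area of a cap lies between that of its base and that of a hemisphere over its base. Hence $M/N$ lies between $(2\pi m)^{-1/2}$ and $1$ times $(1-t(M)^2)^{(m-1)/2}$. Changing the exponent $2/(m-1)$ to $2/n$ costs a factor $e^{\cO(\log n/n)}$. This proves the claims about $t$. A fraction $1/n$ of the cap lies above $t(M/n)$, so
\[
(1-\tfrac1n)\big(1-t(M/n)\big)\le1-\kappa(M)\le1-t(M),
\]
which proves the claim about $\kappa$.
\endproof

Thus a cap that is almost always empty ($M=1/n$) and a cap with many points ($M=n^6$) have asymptotically the same height. The first yields feasible points of \eqref{qp}, and the second yields dual multipliers. Let $J_n$ be the expected optimal value of \eqref{qp}.

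\begin{lem}
\label{lem:primal}
Let $\gamma\ge0$ and $\delta_N\to\delta\in(0,\infty)$. Then $\limsup J_n\le J(Y,\Xi)$ for every $(Y,\Xi)\in\cF_\delta$.
\end{lem}
\proof
Let $H_\omega(w)=Y+\Xi^\T(w-W)-\delta\Xi_z$, so that $H_\omega(W')\le Y'$ almost surely. Fix $\omega_0$ for which this holds for almost every $\omega'$ and $\Xi_z(\omega_0)\ge0$. For $L\ge|\Xi(\omega_0)|$, let $A_L=\{\omega:|Y|,|\Xi|,|W|\le L\}$.

Put $t=t(1/n)$ and $s=(\sqrt m-m^{1/4})(1-t)/\delta$. By Lemma~\ref{lem:cap}, $s\to1$. In this proof only, replace $Z_\ell$ by $(\rho_\ell-\sqrt m)/s$ in $W_\ell$ and $\omega_\ell$, and write $Y_\ell=Y(\omega_\ell)$ and $\Xi_\ell=\Xi(\omega_\ell)$. The law of $\omega_\ell$ is absolutely continuous with respect to that of $\omega$ and converges to it in total variation. In particular, $H_{\omega_\ell}(W_j)\le Y_j$ almost surely for $j\ne\ell$.

Call $\ell$ \emph{good} if $\omega_\ell\in A_L$, $\rho_\ell\ge\sqrt m-m^{1/4}$, and $\vt_\ell^\T\vt_j<t$ for all $j\ne\ell$. The last two conditions fail with probability $o(1)$. For good $\ell$, define on $\R^k\times\R^m$
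\[
g_\ell(u,v)=Y_\ell+\Xi_{u,\ell}^\T(u-U_\ell)+\Xi_{z,\ell}(\vt_\ell^\T v-\rho_\ell)/s .
\]
Let $g$ be the maximum of these affine functions and of the convex function $H_{\omega_0}(u,(|v|-\sqrt m)/s)$. Its values and subgradients at the covariates are feasible for \eqref{qp}.

For distinct good $\ell$ and $j$ we have $\rho_j\vt_\ell^\T\vt_j\le\rho_j-s\delta$, and so $g_\ell(x_j)\le H_{\omega_\ell}(W_j)\le Y_j$. Hence, for good $j$, $g(x_j)=Y_j$ and we may take $\xi_j=\nabla g_j$. For any other $j$ and large $n$, we may take $|\xi_j|\le2L$, and
\[
H_{\omega_0}(W_j)\le g(x_j)\le Y_j+\delta L .
\]
In all cases $|g(x_j)|\le C_L(1+|W_j|)$, so the terms of the objective are uniformly integrable. Therefore $\limsup J_n$ is at most
\[
J(Y,\Xi)+C\,\E\big[(Y^2+\bar Y^2+H_{\omega_0}(W)^2+L^2)\one_{A_L^c}\big],
\]
where $C$ does not depend on $L$. Since $Y$, $\Xi$, $W$ and $\bar Y$ are square integrable, the last term vanishes as $L\to\infty$.
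\endproof

A \emph{weight} is a bounded function $a(\omega)\ge0$ with $\E a=1$ that vanishes when $|W|$ is large. We also write $a$ for the vector with entries $a_\ell=a(\omega_\ell)$.

\begin{lem}
\label{lem:dual}
Let $\liminf\delta_N>0$, and let $a$ and $b$ be weights. Let $M_0\ge n^6$, and let $M_\ell=M(\omega_\ell)$ for a function $M$ with values in $[M_0,N/2]$. Put $w_{\ell\ell}=0$ and
\begin{align*}
w_{\ell j}&=b_j\one\{\vt_\ell^\T\vt_j\ge t(M_\ell)\}/M_\ell,\quad j\ne\ell,\\
\bar x_\ell&=\big(\E[bU],\ \kappa(M_\ell)\,\E[b\rho]\,\vt_\ell\big).
\end{align*}
With probability tending to one, for all $\ell$ and $j$,
\begin{align}
\textstyle\sum_jw_{\ell j}(1,x_j)&=(1,\bar x_\ell)+\cO(n^2M_0^{-1/2}),\label{rows}\\
\textstyle\sum_\ell a_\ell w_{\ell j}&=b_j+\cO(n^2M_0^{-1/2}),\label{cols}
\end{align}
and every $(y,\xi)\in\cF$ satisfies
\begin{multline}
\label{avg}
\ip{a-b}{y}+\tfrac1N\textstyle\sum_\ell a_\ell\,\xi_\ell^\T(\bar x_\ell-x_\ell)\\
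\le Cn^{-1/2}\big(\nn y+\nn\xi\big).
\end{multline}
\end{lem}
\proof
Condition on observation $\ell$ in \eqref{rows}, and on observation $j$ in \eqref{cols}. Since $\vt$ is uniform and independent of $\omega$, the conditional means are $1-1/N$ times the stated main terms. Each coordinate is a sum of independent terms bounded by $C\sqrt n/M_0$, with total variance at most $Cn/M_0$. By Bernstein's inequality, it deviates by more than $n^{3/2}M_0^{-1/2}$ with probability at most $2e^{-cn^2}$. There are $e^{\cO(n\log n)}$ such sums, so a union bound proves \eqref{rows} and \eqref{cols}.

For \eqref{avg}, multiply constraint $(\ell,j)$ by $a_\ell w_{\ell j}/N$ and sum. The errors in \eqref{rows} and \eqref{cols} are $\cO(1/n)$, and $|x_\ell|\le C\sqrt n$ whenever $a_\ell\ne0$.
\endproof

\begin{thm}
\label{thm:tik}
Let $\gamma>0$ be fixed and $\delta_N\to\delta\in(0,\infty)$. Put $\hat y_\ell=Y^*(\omega_\ell)$ and $\hat\xi_\ell=(\Xi_u^*(\omega_\ell),\Xi_z^*(\omega_\ell)\vt_\ell)$. Then
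\[
\norm{y(\gamma)-\hat y}\to0,\qquad\norm{\xi(\gamma)-\hat\xi}\to0 .
\]
In particular, $\norm{y(\gamma)-f}^2\to\E|Y^*-F(U)|^2$.
\end{thm}
\proof
Write $(y,\xi)$ for the solution and $\xi_1=(\xi_1^u,\xi_1^v)\in\R^k\times\R^m$. Define
\[
Y_n(\omega_1)=\E[y_1\mid\omega_1],\quad\Xi_n(\omega_1)=\E[(\xi_1^u,\vt_1^\T\xi_1^v)\mid\omega_1].
\]
Since $J_n\le\E\bar Y^2$, the norms $\norm y$ and $\norm\xi$ are bounded. So $(Y_n,\Xi_n)$ is bounded in $L^2$. Let $(Y,\Xi)$ be a weak limit along a subsequence. We show that it lies in $\cF_\delta$.

Apply \eqref{avg} with $M\equiv n^6$. By Lemma~\ref{lem:cap}, uniformly where $a_\ell\ne0$,
\[
\kappa(n^6)\,\E[b\rho]-\rho_\ell=\E[bZ]-Z_\ell-\delta+o(1).
\]
The left side of \eqref{avg} is always at most $C(\nn y+\nn\xi)$ in absolute value. By the Cauchy--Schwarz inequality, the exceptional event therefore contributes $o(1)$ to its expectation. In the limit,
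\[
\E\big[a(\omega)b(\omega')\big(Y+\Xi^\T(W'-W)-\delta\Xi_z-Y'\big)\big]\le0 .
\]
As this holds for all weights, a monotone class argument gives the first constraint of \eqref{limit}.

Next take $M\equiv N/2$. Then $\kappa\le m^{-1/2}$, so $\bar x_\ell-x_\ell=-\sqrt m\,(0,\vt_\ell)+\cO(1)$ where $a_\ell\neq0$. Dividing \eqref{avg} by $\sqrt m$ and passing to the limit in the same way gives $\E[a\Xi_z]\ge0$. Thus $(Y,\Xi)\in\cF_\delta$.

Expanding the objective around $(\hat y,\hat\xi)$ gives
\begin{multline}
\label{expand}
J_n-J(Y^*,\Xi^*)=\norm{y-\hat y}^2+\gamma\norm{\xi-\hat\xi}^2\\
+2\E\big[(Y^*-\bar Y)(Y_n-Y^*)+\gamma\,\Xi^{*\T}(\Xi_n-\Xi^*)\big].
\end{multline}
Every weak limit is feasible, so the optimality of $(Y^*,\Xi^*)$ shows that the last term has nonnegative lower limit. By Lemma~\ref{lem:primal}, the left side has nonpositive upper limit. Hence both norms tend to zero.
\endproof

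\subsection{Limit of the LS Estimator}
For $\gamma=0$ the objective does not control $\xi$, so the multipliers must cancel the subgradients exactly. In return, the limit is simpler. Take $k=0$, so that $\rho=|x|$ and $\omega=(Z,\eps_1)$. Let $\Phi$ be the set of convex nondecreasing functions $\phi:\R\to\R$. Let $\cK_\delta$ be the set of $Y\in L^2$ such that, for some $\phi\in\Phi$,
\[
\phi(Z)\le Y\le\phi(Z+\delta)\quad\text{almost surely}.
\]
Call weights $a$ and $b$ \emph{separated} if, for some $z$, $a$ vanishes on $\{Z>z\}$ and $\E[bZ]>z+\delta$.

\begin{lem}
\label{lem:band}
A function $Y\in L^2$ lies in $\cK_\delta$ if and only if $\E[aY]\le\E[bY]$ for all separated $a$ and $b$. In particular, $\cK_\delta$ is a closed convex cone. Every $Y\in\cK_\delta$ is an $L^2$ limit of functions $Y_L$ with $(Y_L,\Xi_L)\in\cF_\delta$ for some $\Xi_L$.
\end{lem}
\proof
If $Y\in\cK_\delta$, then by Jensen's inequality $\E[aY]\le\phi(z+\delta)\le\E[b\phi(Z)]\le\E[bY]$.

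Conversely, let $\phi(z)$ be the infimum of $\E[bY]$ over weights with $\E[bZ]>z$. It is nondecreasing, and it is convex because weights can be mixed. It is finite, since any weight $a$ supported on $\{Z\le z-\delta\}$ gives a lower bound. Testing with weights supported on $\{Z>z\}$ shows that $Y\ge\phi(z)$ there. The hypothesis shows that $Y\le\phi(z+\delta)$ on $\{Z\le z\}$. Using rational $z$ and the continuity of $\phi$, we get $Y\in\cK_\delta$.

For large $L$, let $\phi_L\in\Phi$ be the largest $L$-Lipschitz minorant of $\phi$, and put $Y_L=\min\{Y,\phi_L(Z+\delta)\}$. These functions increase to $Y$, so they converge in $L^2$. Write $Y_L=\phi_L(Z+T)$ with the least possible $T\in[0,\delta]$, and let $\Xi_L\in[0,L]$ be the right derivative of $\phi_L$ at $Z+T$. Then $Y_L'\ge\phi_L(Z')\ge Y_L+\Xi_L(Z'-Z-\delta)$.
\endproof

Let $Y^*$ now be the projection of $\eps_1$ onto $\cK_\delta$. For a given $\phi$, the best $Y$ is the point of the band nearest to $\eps_1$. Hence the minimum in
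\begin{equation}
\label{curve}
R(\delta):=\sigma^2-\min_{\phi\in\Phi}\E\dist\big(\eps_1,[\phi(Z),\phi(Z+\delta)]\big)^2
\end{equation}
is attained, say at $\phi_\delta$, and
\[
Y^*=\min\big\{\max\{\eps_1,\phi_\delta(Z)\},\ \phi_\delta(Z+\delta)\big\}.
\]
Since $\cK_\delta$ is a cone, $\E|Y^*|^2=R(\delta)$. The following is the main result of the paper.

\begin{thm}
\label{thm:ls}
Let $\delta_N\to\delta\in(0,\infty)$. Let $f_0$ be any sequence of convex functions whose radial part $\E[f_0(x)\mid|x|]$ has variance tending to zero. With $\hat y_\ell=Y^*(\omega_\ell)$,
\[
\norm{y^*-f-\hat y}\to0,\qquad\norm{y^*-f}^2\to R(\delta)\in(0,\sigma^2).
\]
\end{thm}
\proof
By rotation invariance, $\E[p_1\mid x_1]$ is a function of $|x_1|$. Lemma~\ref{lem:noise} therefore gives $\norm{y^*-f-p}\to0$, and we may assume $f_0=0$. Let $Y_n(\omega_1)=\E[p_1\mid\omega_1]$. We first show that every weak limit of $Y_n$ lies in $\cK_\delta$.

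Let $a$ and $b$ be separated. Where $a_\ell\ne0$, choose $M_\ell$ so that
\[
(1-\tfrac1n)\,\kappa(M_\ell)\,\E[b\rho]=\rho_\ell .
\]
This requires $\sqrt n(1-\kappa(M_\ell))$ to take a value $\E[bZ]-Z_\ell+o(1)$, which lies in a compact subset of $(\delta,\infty)$. By Lemma~\ref{lem:cap} and the continuity of $\kappa$, there is a solution $M_\ell\in[e^{cn},e^{Cn}]$ for large $n$. Elsewhere put $M_\ell=e^n$. The errors in \eqref{rows} and \eqref{cols} are now exponentially small.

Let $\tilde x_j=(1,x_j)$ and $G=\frac1N\sum_j\tilde x_j\tilde x_j^\T$. Since $\log N$ is of order $n\log n$, with probability tending to one $\|G-I\|_F\le e^{-n}$ and $\max_j|\tilde x_j|\le n$. The first column of $G$ is the average of the $\tilde x_j$. Hence, by \eqref{rows},
\[
\Delta_\ell=\tilde x_\ell-\textstyle\sum_j\big((1-\tfrac1n)w_{\ell j}+\tfrac1{nN}\big)\tilde x_j
\]
is exponentially small for all $\ell$ with $a_\ell\ne0$. Put
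\[
\lambda_{\ell j}=(1-\tfrac1n)w_{\ell j}+\tfrac1N\big(\tfrac1n+\tilde x_j^\T G^{-1}\Delta_\ell\big).
\]
The last bracket lies in $[0,2/n]$, and $\sum_j\lambda_{\ell j}\tilde x_j=\tilde x_\ell$ exactly. By \eqref{jensen},
\[
p_\ell\le(1-\tfrac1n)\textstyle\sum_jw_{\ell j}p_j+\tfrac2n\nn p .
\]
Multiplying by $a_\ell/N$, summing, and using \eqref{cols} gives $\ip{a-b}{p}\le C\nn p/n$ with probability tending to one. As $\nn p\le B$, we get $\limsup\E[(a-b)Y_n]\le0$. By Lemma~\ref{lem:band}, every weak limit lies in $\cK_\delta$.

Lemmas~\ref{lem:primal} and~\ref{lem:band} give $\limsup J_n\le\E|Y^*-\eps_1|^2$. The expansion \eqref{expand} with $\gamma=0$ then yields $\norm{p-\hat y}\to0$, as before.

Finally, $R(\delta)>0$ by Theorem~\ref{thm:below}. If $R(\delta)=\sigma^2$, then $\phi_\delta(Z)\le\eps_1\le\phi_\delta(Z+\delta)$ almost surely. By independence, $\phi_\delta$ would be both negative and positive everywhere, which is impossible.
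\endproof

The hypothesis on $f_0$ holds for affine functions. It also holds if $f_0$ has bounded variance and depends on $k=o(n)$ coordinates. Indeed, the radial part has the same covariance with each of $\lfloor n/k\rfloor$ independent copies of $f_0$, so Bessel's inequality bounds its variance by $\Var f_0(x)/\lfloor n/k\rfloor$. All these functions therefore share the risk curve \eqref{curve}. By Theorems~\ref{thm:below} and~\ref{thm:above}, $R(\delta)$ is of order $\delta^2$ as $\delta\to0$ and tends to $\sigma^2$ as $\delta\to\infty$.

\subsection{Choice of the Regularization Parameter}
One might hope that a well-tuned $\gamma$ prevents the fit from following the noise. It does not, because the slopes in \eqref{test} are, up to a constant, no larger than those needed to follow the signal.

\begin{thm}
\label{thm:nogamma}
Let $f_0(x)=F(U)$, with $k$ and $F$ fixed and $F$ not constant. If $N\to\infty$ and $\liminf\delta_N>0$, then there is $c>0$ such that, with probability tending to one,
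\[
\inf_{\gamma\ge0}\nn{y(\gamma)-f}\ge c .
\]
\end{thm}
\proof
The estimates below hold on one event of probability tending to one, with constants independent of $\gamma$. Choose weights with $\E[(a-b)F(U)]>0$. Every $(y,\xi)\in\cF$ satisfies
\begin{equation}
\label{slope}
\ip{a-b}{y}\le C\delta_N\nn\xi+o(1)\nn y .
\end{equation}
For $N\ge2n^6$, this follows from \eqref{avg} with $M\equiv n^6$, because $1-\kappa(M)\le1-t(M)^2\le2N^{-2/n}$ by Lemma~\ref{lem:cap}. For smaller $N$, sum the constraints with multipliers $a_\ell b_j/N^2$, and use $\sqrt n\le3\delta_N$.

Let $(y',\xi')$ be as in \eqref{test}. By the law of large numbers and Chebyshev's inequality, $\nn f$, $\nn{y'}$ and $\delta_N\nn{\xi'}$ are at most $C$. Likewise $\ip\eps f=o(1)$, $\ip{\eps}{y'}\ge\sigma^2/2$, and $\ip{a-b}{f}\ge c_1>0$.

Let $(y,\xi)$ solve \eqref{qp} for some $\gamma$, and suppose that $d:=\nn{y-f}$ is below a small constant. Then \eqref{slope} gives $\delta_N\nn\xi\ge c_2>0$, and hence $\nn{\xi'}\le C\nn\xi$. Using the inequality in \eqref{kkt}, and then its equality case,
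\begin{align*}
\sigma^2/2-Cd&\le\ip{\bar y-y}{y'}\le C\gamma\nn\xi^2\\
&=C\ip{\bar y-y}{y}\le C'd+o(1).
\end{align*}
Thus $d$ is bounded away from zero.
\endproof

\section{Numerical Implications}
This section evaluates our formulas; it reports no simulations. The value $\delta_N=1$ corresponds to $N=3125$ for $n=20$, to $N=10^{10}$ for $n=40$, and to $N\approx10^{26}$ for $n=80$. These figures are only indicative, because the limit theorems locate $N$ up to a factor $e^{o(n)}$.

For the largest instances of~\cite{AW14}, where $n=80$ and $N=1600$, an exact statement is available. If $x_\ell^\T x_j<|x_\ell|^2$ for all $\ell\ne j$, then $y=\bar y$ and $\xi_\ell=sx_\ell$ are feasible for large $s$. For Gaussian covariates, each of these inequalities fails with probability at most $\frac12\E e^{-|x|^2/2}=2^{-n/2-1}$. At this size, therefore, $y^*=\bar y$ with probability above $1-2\cdot10^{-6}$. This agrees with the very small residuals reported there. Such instances test a solver, but the estimator they approximate removes no noise.

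\section{Conclusion}
We located the sample size at which the convexity constraints begin to remove noise in high dimension. No log-concave covariate distribution allows consistency before $N^{4/n}/n\to\infty$, and the Gaussian distribution and the hypercube attain this bound. For Gaussian covariates, we found the limit of the QP and the exact risk curve across the transition, and we showed that Tikhonov regularization cannot lower the threshold. Our results concern the fit at the sample points. The prediction error in the transition, and the exact curve for the hypercube, remain open.

\end{document}
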